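\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}

\title{Coherence-Based Guarantees for Orthogonal Matching Pursuit with Noisy or Fading Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unmodified Orthogonal Matching Pursuit (OMP) for a fixed matrix $X\in\bbC^{n\times p}$, a random support of size $k$ and Gaussian noise. Chi and Calderbank stated that, under the strong coherence property, OMP finds the support for $k$ up to order $d/\log p$, where $d=\min\{\mu^{-2},p/\|X\|_2^2\}$ and $\mu$ is the worst-case coherence. We show that this statement fails at $k\approx d^{3/4}$, and we prove the matching guarantee. When noise or fading spreads the amplitudes, OMP finds the support in exactly $k$ iterations for $k$ up to $d^{3/4}$, apart from logarithmic factors, and with a smaller minimum amplitude. With $o(k)$ extra iterations, OMP reconstructs the signal for $k$ up to $d^{5/6}$, again apart from logarithmic factors. No decay of the amplitudes is assumed, and under fading the power profile enters only through a logarithm.
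\end{abstract}

\section{Introduction}

Many problems with high-dimensional data come down to estimating a $k$-sparse vector $\beta\in\bbC^p$ from $y=X\beta+\eta$, where $X\in\bbC^{n\times p}$ has unit-norm columns and $\eta$ is noise. Orthogonal Matching Pursuit (OMP) is the standard greedy alternative to convex programming for this task.

In the worst-case setting, OMP succeeds when the coherence satisfies $\mu<1/(2k-1)$ \cite{Tropp04}, and this extends to noisy measurements \cite{BEE,CaiWang,AKN}. For $p\ge 2n$ the Welch bound confines these results to $k=O(\sqrt n)$. Larger $k$ is possible for Gaussian matrices \cite{TG}, or with extra iterations under the restricted isometry property \cite{Zhang,LT}, but no efficient test of that property is known at these sparsity levels. In the average-case setting the matrix is fixed and the support is random. Here Schnass \cite{Schnass} and Ruetz and Schnass \cite{RS} pass the square-root bottleneck for signals whose sorted amplitudes decay.

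Chi and Calderbank \cite{CC} stated a guarantee that needs no decay. For matrices with the strong coherence property of \cite{BCJ}, it allows $k$ of order $d/\log p$, where $d=\min\{\mu^{-2},p/\|X\|_2^2\}$ is of order $n$ for the best frames. Their proof uses a statistical orthogonality estimate that holds for each fixed vector. It is applied to the vector of coefficients not yet selected, which depends on the random support.

In this paper we show that this dependence makes the statement false, and we give a way to control it. As in smoothed analysis \cite{ST}, we use a small amount of randomness in the input, supplied by the noise or by fading. Up to logarithmic factors, OMP then makes no wrong selection for $k\le d^{3/4}$, and this exponent is optimal. For $k\le d^{5/6}$ it makes at most about $k^3/d^2$ wrong selections and still reconstructs the signal.

Section~\ref{sec:model} defines the parameters and the model, and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:prep} collects the tools, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:concl} concludes.

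\section{Coherence Parameters and Signal Model}\label{sec:model}

Let $H=X^*X-I$. The worst-case and average coherence are
\[
\mu=\max_{i,j}|H_{ij}|,\qquad \nu=\frac1{p-1}\max_i\Big|\sum_jH_{ij}\Big|.
\]
Our guarantees depend on $X$ through the computable number
\[
d=\min\{\mu^{-2},\ \nu^{-1},\ p/\|X\|_2^2\}\le\min\{n,p\}.
\]
The strong coherence property means $\mu\le1/(240\log p)$ and $\nu\le\mu/\sqrt n$. Under it the term $\nu^{-1}$ is redundant, so $d$ is the quantity in the introduction. We assume $p\ge128$ throughout.

The support $\Pi=(\pi_1,\dots,\pi_k)$ consists of the first $k$ entries of a uniform random permutation of $[p]$. The amplitudes $z_i=\beta_{\pi_i}\sim\CN(b_i,\tau_i^2)$, the noise $\eta\sim\CN(0,\sigma^2I)$ with $\sigma>0$, and $\Pi$ are all independent. The numbers $b_i\in\bbC$ and $\tau_i\ge0$ are arbitrary. The case $\tau_i=0$ is the model of \cite{CC}, and the case $b_i=0$ is Rayleigh fading. Put
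\[
\kappa=\max\Big\{1,\max_i\frac{|b_i|}{\max(\tau_i,\sigma)}\Big\},\qquad
\Gamma=\max_i\frac{\max(\tau_i,\sigma)}{\sigma},\qquad
L=100\,\kappa\log(p\Gamma).
\]
Thus $L$ is polylogarithmic in $p$ for fixed amplitudes that are at most polylogarithmic multiples of $\sigma$. For Rayleigh fading, or Rician fading with bounded $|b_i|/\tau_i$, we have $L=O(\log p)$ for every power profile with $\Gamma\le p^{O(1)}$.

OMP starts from $T_0=\emptyset$. At step $t=0,1,\dots$ it computes the least-squares estimate $\hat\beta(t)$ supported on $T_t$ and the correlations $f(t)=X^*(y-X\hat\beta(t))$. It forms $T_{t+1}$ by adding the smallest index that maximizes $|f_j(t)|$. As in \cite{CC} there are two variants.
\begin{itemize}
\item Algorithm 1 makes exactly $k$ selections.
\item Algorithm 2 has a threshold $\lambda_*$. It stops, and returns $\hat\beta=\hat\beta(t)$, at the first step with $\|f(t)\|_\infty\le\lambda_*$.
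\end{itemize}

\section{Performance Guarantees of OMP}\label{sec:main}

In Theorems~\ref{thm:exact} and~\ref{thm:recon}, $C$ is a sufficiently large absolute constant and $X$ is any matrix with unit-norm columns.

\subsection{Support Recovery}

\begin{thm}\label{thm:exact}
Let $k\le d^{3/4}L^{-C}$, $0<\alpha<1$ and $\lambda_*=(1+L^{-1})\sigma\sqrt{\log(p/\alpha)}$. With probability at least $1-2\alpha-p^{-2}$, Algorithm 2 selects no column outside $\Pi$, and it selects every $\pi_i$ for which
\begin{equation}\label{eq:amp}
|z_i|>(1+L^{-1})^2\,\sigma\Big(\sqrt{\log(p/\alpha)}+\sqrt{\log(k/\alpha)}\Big).
\end{equation}
On this event, if all $z_i$ satisfy \eqref{eq:amp}, both algorithms return $\Pi$ after exactly $k$ iterations.
\end{thm}

The exponent $3/4$ cannot be raised.

\begin{thm}\label{thm:sharp}
For each $N=4^r$ there is a matrix with $n=2N+1$, $p=3N+1$, $\mu=N^{-1/2}$, $\nu=1/(3N)$ and $\|X\|_2^2=2$ that has the following property. Let $z_i=b\sigma$ for all $i$, where $b\ge4\sqrt{\log p}$. Suppose that, as $N\to\infty$,
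\[
k\log p/N\to0,\qquad kb/N\to0,\qquad k^2b/N^{3/2}\to\infty .
\]
Then, with probability tending to one, OMP selects a column outside $\Pi$ in its first $k$ iterations.
\end{thm}

These matrices have $d=N$, and they have the strong coherence property for large $N$. Take $b=4\sqrt{\log p}$ and $k=\lceil N^{3/4}\rceil$. Then $L=O(\log^{3/2}p)$, so Theorem~\ref{thm:exact} is sharp up to logarithmic factors. The same example meets the hypotheses of Theorems 1 and 2 of \cite{CC}, with their parameter $\alpha$ equal to $2$, and contradicts their conclusions.

Next take $k\approx N^{1/2+2\epsilon}$ and $b=N^{1/2-3\epsilon}$ with $0<\epsilon<1/6$. This shows that a polynomial dependence on $\kappa$ in Theorem~\ref{thm:exact} is unavoidable.

\subsection{Signal Reconstruction}

Beyond $d^{3/4}$ wrong selections can occur, but they are few and OMP recovers from them.

\begin{thm}\label{thm:recon}
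Let $k\le d^{5/6}L^{-C}$ and $\lambda_*=4\sigma\sqrt{\log p}$. With probability at least $1-p^{-2}$, Algorithm 2 selects at most $L^Ck^3/d^2$ columns outside $\Pi$, and
\[
\|\hat\beta-\beta\|_2^2\le100\,k\sigma^2\log p .
\]
On this event, if $\min_i|z_i|>30(1+k\mu)\sigma\sqrt{\log p}$, the $k$ largest entries of $\hat\beta$ in modulus are exactly those in $\Pi$.
\end{thm}

For example, i.i.d.\ amplitudes $z_i\sim\CN(0,1)$ with $\sigma=p^{-3}$ meet the last condition with probability tending to one. Their support is then identified exactly for $k$ up to $d^{5/6}/\operatorname{polylog}p$.

\subsection{Comparison with Other Results}

Consider a tight frame with $p\ge2n$, the strong coherence property and $\mu=O(n^{-1/2})$, so that $d$ is of order $n$. For amplitudes of comparable size, or i.i.d.\ Gaussian amplitudes, the coherence-based guarantees in \cite{Tropp04,BEE,CaiWang,AKN,Schnass,RS} require $k=O(n^{1/2})$. Theorem~\ref{thm:exact} raises the exponent to $3/4$, and Theorem~\ref{thm:recon} raises it to $5/6$. The exponent $1$ stated in \cite{CC} is excluded by Theorem~\ref{thm:sharp}.

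The amplitude condition in \cite{CC} requires at least $2\sigma\sqrt{2\log p}$. Condition \eqref{eq:amp} is weaker. It is the complex analogue of the threshold that Amiraz, Krauthgamer and Nadler \cite{AKN} obtain under $\mu<1/(2k-1)$. Theorem~\ref{thm:recon} is closest to the result of Livshitz and Temlyakov \cite{LT}, who recover random amplitudes in $(1+\epsilon)k$ iterations under a restricted isometry of order $2k$. We assume no such property.

Other algorithms do reach $k$ of order $n/\log p$, namely thresholding for nearly flat signals \cite{BCJ} and the Lasso for random signs \cite{CP}. Our results concern OMP itself.

\section{Preparations for Proof}\label{sec:prep}

Put $\delta=\sqrt{k/d}$, so that $\mu\le\delta/\sqrt k$ and $k\nu\le\delta^2$. Fix an integer $m\in[1,k]$ and assume
\begin{equation}\label{eq:small}
\delta+m\mu\le L^{-C_0}
\end{equation}
for a large absolute constant $C_0$. In particular $k\le p/2$.

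We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$ that does not depend on $C_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-L}\le p^{-100}$. Union bounds over polynomially many indices are absorbed in $\lesssim$. We use $O(L)$ such events, together with the event in Lemma~\ref{lem:supp}(a). Their total failure probability is below $p^{-3}$.

We identify $i\in[k]$ with the column $\pi_i$ and extend vectors by zero. Let $K=H_{\Pi\Pi}$ and $G=I+K$. The symbol $\odot$ denotes the entrywise product, $1_T$ is the indicator of $T$, and $1_Tu=1_T\odot u$.

\subsection{Random Submatrices}

\begin{lem}\label{lem:supp}
(a) Outside an event of probability $2p^{-10}$, we have $\|K\|_2\lesssim\delta$.

Fix $A\subset[k]$ and $\chi,\phi\in\bbC^k$ with entries of modulus at most $1$. On the event in (a), w.o.p.\ the following hold for all $j\in[p]$:
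\begin{enumerate}
\item[(b)] $\|H_{J\Pi}\|_2\lesssim\delta$ for every $J\subset[p]$ with $|J|\le m$;
\item[(c)] $|\sum_iH_{j\pi_i}\phi_i|\lesssim\delta$;
\item[(d)] $|\sum_{i,l}H_{j\pi_i}\chi_iK_{il}\phi_l|\lesssim\delta^2+\sqrt k\,\delta^3$;
\item[(e)] $\sum_{l\in A}|\sum_{i\notin A}H_{j\pi_i}\chi_iK_{il}|\lesssim\delta^2+|A|\delta^2/\sqrt k$.
\end{enumerate}
Parts (d) and (e) also hold with $\overline{K_{il}}$ in place of $K_{il}$.
\end{lem}

\begin{proof}
(a) For $q=2\log p$ and $k\le p/(4\|X\|_2^2)$, it is shown in \cite{Tropp08,CP} that
\[
(\bbE\|K\|_2^q)^{1/q}\le2^{1/q}\Big(30\mu\log p+13\sqrt{2k\|X\|_2^2\log p/p}\Big).
\]
Apply Markov's inequality.

(b) Let $Z=\sup_u\sum_i|(Hu)_{\pi_i}|^2$, where $u$ ranges over $m$-sparse unit vectors. First let the $\pi_i$ be independent and uniform. Each term is at most $m\mu^2\le\delta^2$. Its mean is $\|Hu\|_2^2/p\le6/d$, because $\|Xu\|_2^2\le1+m\mu\le2$.

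The Rudelson--Vershynin lemma \cite{RV}, \cite[Lemma 12.36]{FR} states that, for $a_1,\dots,a_k\in\bbC^p$ with entries bounded by $\mu$ and independent random signs $\epsilon_i$,
\[
\bbE\sup_u\Big|\sum_i\epsilon_i|\langle a_i,u\rangle|^2\Big|\le c\,\mu\sqrt m\,\log^2p\ \sup_u\Big(\sum_i|\langle a_i,u\rangle|^2\Big)^{1/2}.
\]
By symmetrization, $\bbE Z\lesssim\delta^2+\delta\sqrt{\bbE Z}$, so $\bbE Z\lesssim\delta^2$. The variable $Z/\delta^2$ is a supremum of sums of independent $[0,1]$-valued terms, hence self-bounding. Therefore $\log\bbE e^{Z/\delta^2}\le(e-1)\bbE Z/\delta^2$ \cite[Theorem 6.12]{BLM}. Sampling without replacement does not increase the mean of a convex function of a vector sum \cite{Hoeffding,GN}. So this bound holds for $\Pi$ too, and $Z\lesssim\delta^2$ w.o.p.

(c) We argue as in \cite{BCJ}. The mean has modulus at most $k\nu\le\delta^2$. Exposing $\pi_1,\dots,\pi_k$ gives martingale differences bounded by $4\mu$, and Azuma's inequality applies.

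(d), (e) Suppose that the $\pi_i$ with $i\in Q$ have been exposed and that $\|K_{QQ}\|_2\le1$. We stop the exposure if this fails, which does not happen on the event in (a). Put $u_i=H_{j\pi_i}\chi_i$ and $a(x)=\sum_{i\in Q}u_iH_{\pi_ix}$ for $x\in[p]$. Then $\|u\|_2\le\delta$ and $|a(x)|\le\delta^2$.

The sum of $|a(x)|^2$ over unexposed $x$ is at most $2\delta^2p/d$. The sum of $a(x)$ over all $x$ has modulus at most $\sqrt k\delta p/d$, and the sum over exposed $x$ has modulus at most $\sqrt k\delta$. So for the next index $\pi_l$, conditionally,
\[
|\bbE a(\pi_l)|\le4\delta^3/\sqrt k,\qquad \bbE|a(\pi_l)|^2\le4\delta^4/k .
\]
Freedman's inequality now bounds the part $i<l$ of the sum in (d). Exposure in reverse order bounds the part $i>l$. For (e), expose $Q=A^c$ first. Each subsequent term $|a(\pi_l)|$, $l\in A$, is at most $\delta^2$ and has conditional mean at most $2\delta^2/\sqrt k$, so Freedman's inequality applies again. For the conjugated versions replace $u$ by $\bar u$.
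\end{proof}

\subsection{Square Variation}

For a scalar sequence $a(t)$ on an interval of at most $p+1$ integers, and for a vector sequence $u(t)$, put
\[
\V(a)=\max_t|a(t)|+\sup_{s_0<s_1<\cdots}\Big(\sum_l|a(s_{l+1})-a(s_l)|^2\Big)^{1/2},\qquad
\tn{u}^2=\sum_i\V(u_i)^2 .
\]
Note that $\V(aa')\le\V(a)\V(a')$. Part (a) below is the variational Rademacher--Menshov argument of \cite{LL}. Part (b) is a form of the Lipschitz property of reflection in variation norms \cite{FS}.

\begin{lem}\label{lem:var}
(a) For a fixed matrix $A$ we have $\tn{Au}\lesssim\|A\|_2\tn{u}$.

(b) If a real sequence $D$ starts from $0$ and each $D(t)$ lies between $D(t-1)$ and $a(t)$, then $\V(D)\le2\V(a)$.
\end{lem}

\begin{proof}
(a) Let $\mathsf S(a)^2$ be the squared modulus of the initial value plus the sum of the squared increments over all dyadic intervals. Each generation of dyadic intervals is disjoint, so $\mathsf S(a)\lesssim\V(a)$. Each interval is a union of $O(\log p)$ dyadic ones, and disjoint intervals use different ones, so $\V(a)\lesssim\mathsf S(a)$. Finally, $\sum_i\mathsf S((Au)_i)^2\le\|A\|_2^2\sum_i\mathsf S(u_i)^2$.

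(b) Write $D(t)=(1-\theta_t)D(t-1)+\theta_ta(t)$ with $\theta_t\in[0,1]$. Mark each time $t$ independently with probability $\theta_t$. Then $D(t)$ is the expected value of $a$ at the last marked time up to $t$, read as $0$ if there is none. Each such random sequence has $\V$ at most $2\V(a)$, and $\V$ is convex.
\end{proof}

\subsection{The Path of OMP}

Let $\hat z=X_\Pi^\dag y$, $g=X^*(I-X_\Pi X_\Pi^\dag)\eta$ and $e(t)=\hat z-\hat\beta(t)$. Then $g_\Pi=0$, and since $f(t)$ vanishes on $T_t$,
\begin{equation}\label{eq:basic}
f(t)=e(t)+He(t)+g,\qquad e(t)=1_{T_t^c}\hat z-1_{T_t}\big(He(t)+g\big).
\end{equation}
We run Algorithm 2 with $\lambda_*\ge\sigma$ and work on the event $\|g\|_\infty\le\lambda_*$. Put
\[
\lambda_t=\max\{\lambda_*,\|f(t)\|_\infty\},\qquad \ul_t=\min_{s\le t}\lambda_s .
\]
Step $t$ has \emph{scale} $\Lambda\in\{\lambda_*,2\lambda_*,4\lambda_*,\dots\}$ if $\ul_t\in[\Lambda,2\Lambda)$. W.o.p.\ the projection of $y$ onto the range of $X$ has norm at most $R=pL\Gamma\sigma$. Then all correlations are at most $R$, so at most $L$ scales need to be considered.

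Let $\varsigma=L^{-2}$ and
\[
U_\Lambda=\{i\in[k]:\max(\tau_i,\sigma)\ge2\varsigma\Lambda\}.
\]
The columns not in $U_\Lambda$, including all columns outside $\Pi$, are the \emph{outsiders} at scale $\Lambda$. An outsider at one scale is an outsider at all larger scales. By the definition of $\kappa$ and Gaussian tail bounds, w.o.p.
\begin{equation}\label{eq:out}
|\hat z_j|\le\Lambda/4\quad\text{for every outsider $j$ at scale $\Lambda$.}
\end{equation}
An \emph{outsider step} is one that selects an outsider at its own scale. We follow the algorithm up to and including its \emph{last step}, by which we mean the stopping step or the $m$th outsider step, whichever comes first.

Let $J$ be the set of columns outside $\Pi$ selected by then, and put $S=\Pi\cup J$. Lemma~\ref{lem:supp} gives $\|H_{\Pi S}\|_2\lesssim\delta$ and $\|H_{SS}\|_2\lesssim\delta+m\mu$.

\begin{lem}\label{lem:path}
On any interval of steps $[s_0,s_1]$,
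\[
\tn{(He-He(s_0))_\Pi}\lesssim\lambda_{s_0}\delta\sqrt{s_1-s_0},\qquad
\tn{(He)_\Pi}\lesssim\lambda_{s_0}\delta\sqrt k .
\]
\end{lem}

\begin{proof}
The vector $u(t)=e(t)-e(s_0)$ is supported on $S$ and satisfies $u(t)=-1_{T_t\setminus T_{s_0}}f(s_0)-1_{T_t}Hu(t)$. By Lemma~\ref{lem:var}(a) and \eqref{eq:small}, $\tn{u}\le2\lambda_{s_0}\sqrt{s_1-s_0}+\tn{u}/2$. Also, \eqref{eq:basic} gives $\|e(s_0)\|_2\le2\|(f(s_0)-g)_S\|_2\le6\lambda_{s_0}\sqrt k$. Now apply Lemma~\ref{lem:var}(a) to $H_{\Pi S}$.
\end{proof}

\subsection{Splitting the Correlated Gaussian Vector}

Fix a scale and divide all data by it. Thus $\Lambda=1$ and $\sigma\le\lambda_*\le1$. Write $U=U_\Lambda$, and let $[t_0,t_1]$ be the steps of this scale, if there are any. Our aim is to isolate a part of $\hat z$ that perturbs the correlations in $U$ independently.

Given $\Pi$, the vector $\hat z$ is Gaussian with covariance $\operatorname{diag}(\tau_i^2)+\sigma^2G^{-1}$, and it is independent of $g$. We may therefore realize it as
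\begin{equation}\label{eq:split}
\hat z=\zeta+\Theta_1(K)\gamma_1+\Theta_2(K_{UU})\gamma_2+(G_{UU})^{-1}\xi .
\end{equation}
Here $\Pi$, $\zeta$, $\gamma_1\sim\CN(0,I_k)$, $\gamma_2\sim\CN(0,I_U)$ and $\xi\sim\CN(0,\varsigma^2I_U)$ are independent. There are two cases.
\begin{itemize}
\item If $\sigma\ge2\varsigma$, then $U=[k]$. Take $\zeta$ distributed as $z$, $\Theta_1(x)=\sqrt{\sigma^2(1+x)-\varsigma^2}/(1+x)$ and $\Theta_2=0$.
\item If $\sigma<2\varsigma$, take independent $\zeta_i\sim\CN(b_i,\tau_i^2-4\varsigma^21_U(i))$, $\Theta_1(x)=\sigma(1+x)^{-1/2}$ and $\Theta_2(x)=\varsigma\sqrt{4-(1+x)^{-2}}$.
\end{itemize}
In both cases $\Theta_1$, $\Theta_2$ and their first two derivatives are $O(1)$ on $[-1/4,1/4]$.

Let $B=\{i\in U:|\zeta_i|>L\}$ index the entries far above the scale, and put
\[
z^\flat=\hat z-1_B\zeta,\qquad w=Gz^\flat,\qquad v=w_U-\xi,\qquad h(t)=(He(t))_\Pi-Kz^\flat .
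\]
By \eqref{eq:split}, $\xi$ is independent of $(\Pi,\zeta,v)$. Moreover,
\begin{equation}\label{eq:score}
X_\Pi^*y=w+G1_B\zeta,\qquad f_i(t)=(1_B\zeta)_i+w_i+h_i(t)\quad(i\in\Pi\setminus T_t).
\end{equation}
Given $(\Pi,\zeta)$, the entries of $w$ and $v$ are Gaussian with variances $O(1)$, and their means are entries of $G1_{B^c}\zeta$. Hence, by Lemma~\ref{lem:supp}(c), w.o.p.\ $\|w\|_\infty,\|v\|_\infty\le2L$, and $|w_i|\le L/2$ on $B$.

Call a vector \emph{free} if it is a function of $(\zeta,\gamma_1,\gamma_2,\xi)$ alone and its entries are $\lesssim1$ w.o.p. Free vectors are independent of $\Pi$, so Lemma~\ref{lem:supp} applies to them. We use only $O(p)$ of them. Let $w^0$ and $v^0$ be the free vectors obtained by setting $K=0$ in $w$ and $v$. By Taylor's formula and the spectral theorem, each of $z^\flat-w^0$, $w-w^0$ and $v-v^0$ has the form
\begin{equation}\label{eq:expand}
\sum_{a=1}^{O(1)}\chi_a\odot K\phi_a+u,\qquad\text{with $\chi_a,\phi_a$ free and }\|u\|_2\lesssim\sqrt k\,\delta^2 .
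\end{equation}
Each therefore has norm $\lesssim\sqrt k\,\delta$. By Lemma~\ref{lem:supp}(c), all but $\lesssim k\delta^2$ of its entries are $\lesssim\delta$.

\subsection{A Selection Martingale}

We condition on the selection path, as is done in inference after forward stepwise regression \cite{TTLT}. Each selection is then compensated by its cumulative hazard, a device from survival analysis \cite{EJ}.

Write $w_i=\rho_i\omega_i$ with $\rho_i=|w_i|$. Call $i$ \emph{hidden} if $i\in U\setminus B$ and $1/4\le\rho_i\le4$. Let $\cF_{-1}$ be generated by $(\Pi,\zeta,v)$, the hidden set, the hidden phases $\omega_i$, and the $\xi_i$ that are not hidden. Given $\cF_{-1}$, the hidden $\rho_i$ are independent. Their distribution functions $P_i$ on $[1/4,4]$ have densities
\[
P_i'(x)\propto x\exp\big(-(x-\Re(\bar\omega_iv_i))^2/\varsigma^2\big).
\]
The logarithmic derivative of this density is $\lesssim1$. Hence on $[1/2,4]$ the hazard $q_i=P_i'/P_i$ is $\lesssim1$, and so are its derivatives in $x$ and in $\Re(\bar\omega_iv_i)$.

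Let $\varphi(x)=\min\{x,3(x-\frac12)_+\}$ and $\psi_i(x)=\varphi(x)-\int_x^4\varphi q_i$. The supremum and Lipschitz constant of $\psi_i$ are $\lesssim1$. By Fubini's theorem,
\begin{equation}\label{eq:avg}
\frac1{P_i(\ell)}\int_{1/4}^\ell\psi_i\,dP_i=-\int_\ell^4xq_i(x)\,dx\qquad(3/4\le\ell\le4).
\end{equation}
For hidden $i$ define the interval
\[
\cI_i(t)=\{x\in[1/4,4]:|x\omega_i+h_i(s)|\le\lambda_s\text{ for all }s\le t\}.
\]
Put $M_i(t)=\omega_i\psi_i(\rho_i)$ if $i\in T_{t+1}$. Otherwise let $M_i(t)$ be $\omega_i$ times the $P_i$-average of $\psi_i$ over $\cI_i(t)$. Put $M_i=0$ if $i$ is not hidden.

The average of $\psi_i$ over $[x_0,x_1]$ has Lipschitz constant $\lesssim1$ in $(x_0,x_1)$, as the substitution $x=x_0+u(x_1-x_0)$ shows. The endpoints of $\cI_i(t)$ are monotone, so $\V(M_i)\lesssim1$.

\begin{lem}\label{lem:mart}
W.o.p., for any $m'\le m$ distinct columns $j_a\in[p]$ and any steps $s,s_1,\dots,s_{m'}\le t_1$,
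\[
\sum_a|(HM(s_a))_{j_a}|\lesssim\delta m,\qquad \Big|\sum_i\bar\omega_iM_i(s)\Big|\lesssim\sqrt{km}.
\]
\end{lem}

\begin{proof}
The correlations of the selected outsiders depend on $\xi$, so we first freeze them. Given $\cF_{-1}$, fix a set $O$ of at most $m$ outsiders and a vector $o\in\bbC^O$. Run Algorithm 2 on the columns $U\cup O$ only, with initial correlations $X_U^*y$ and $o$. For unselected hidden $i$ put $h_i(t)=f_i(t)-w_i$, and define $M$ from this run as above.

Let $\cF_t$ add to $\cF_{-1}$ the outcomes of steps $0,\dots,t$ and the $\rho_i$ of the selected hidden indices. After the run stops, $\cF_t$ and $M(t)$ stay constant. By \eqref{eq:score} and the least-squares formula, these data determine $\lambda_s$ and $h_i(s)$ for $s\le t$. The only constraints on the remaining hidden variables are $\rho_i\in\cI_i(t)$, one for each $i$, up to ties of probability zero. So these variables remain independent given $\cF_t$, and
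\[
M_i(t)=\bbE[\omega_i\psi_i(\rho_i)\mid\cF_t].
\]
This martingale starts from $M(-1)=0$ by \eqref{eq:avg}. Jensen's inequality and Hoeffding's lemma give, for $s\le s'$ and a fixed row vector $u$,
\[
\log\bbE\big[\exp\Re\,u(M(s')-M(s))\mid\cF_s\big]\lesssim\|u\|_2^2 .
\]

Order the $s_a$ increasingly and put $s_0=-1$. Fix $\epsilon_a\in\{\pm1,\pm\mathrm i\}$ and let $u_a=\epsilon_aH_{j_a\Pi}$. Then
\[
\sum_au_aM(s_a)=\sum_{l\le a}u_a\big(M(s_l)-M(s_{l-1})\big).
\]
Dyadic splitting divides the triangle $\{l\le a\}$ into $O(\log p)$ families of rectangles. Within a family, the ranges of $a$ are disjoint intervals, and so are the ranges of $l$. By Lemma~\ref{lem:supp}(b), $\|\sum_{a\in A}u_a\|_2^2\lesssim\delta^2|A|$ for every $A$. Each family therefore contributes a sub-Gaussian sum with variance parameter $\lesssim\delta^2m$. Likewise $\sum_i\bar\omega_iM_i(s)$ is sub-Gaussian with variance parameter $\lesssim k$. A union bound over the $p^{O(m)}$ choices shows that, for this $(O,o)$, both claims hold outside probability $e^{-2Lm}$.

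It remains to substitute $o=X_O^*y$. Given $(\Pi,\zeta,v,\xi)$, this vector is Gaussian with covariance at least $\sigma^2I/2$. Indeed, in the first case of \eqref{eq:split} the set $O$ is disjoint from $\Pi$, and the summand $g_O$ alone has covariance $\sigma^2$ times a Schur complement of the Gram matrix of $\Pi\cup O$. In the second case, $X_{U\cup O}^*y$ has covariance at least $\sigma^2X_{U\cup O}^*X_{U\cup O}$ given $(\Pi,\zeta,\xi)$. Further conditioning on $v$ is conditioning on $X_U^*y$, which again takes a Schur complement. Both Gram matrices are at least $I/2$, and Schur complements preserve this bound.

The conditional density of $X_O^*y$ is thus at most $(2/\pi\sigma^2)^{|O|}$. Integrate over $\|o\|_\infty\le R$ and sum over $O$. The failure probability is at most
\[
(p+1)^m(2R^2/\sigma^2)^me^{-2Lm}\le e^{-L}.
\]
Finally, take $O$ to be the set of outsiders at this scale that are actually selected through step $t_1$. The restricted run then agrees with the actual run through that step.
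\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We keep the normalization $\Lambda=1$. The conclusions of the next two propositions involve only $\Pi$ and $y$. So they hold at all scales simultaneously, although \eqref{eq:split} depends on the scale.

\subsection{Bounding the Interference to First Order}

\begin{prop}\label{prop:first}
W.o.p., for any $m'\le m$ distinct columns $j_a$ and any steps $s_a\in[t_0,t_1]$,
\begin{equation}\label{eq:first}
\sum_a|H_{j_a\Pi}\,e_\Pi(s_a)|\lesssim\delta m+\sqrt{mk}\,\delta^2 .
\end{equation}
If $m=1$, then all but $\lesssim k\delta^2$ indices $i\in[k]$ satisfy $\max_{t_0\le t\le t_1}|(He(t))_i|\lesssim\delta$.
\end{prop}

\begin{proof}
\emph{Step 1: regular indices.} Call $i\in[k]$ \emph{regular} if $|h_i(t)|\le\ul_t/100$ for all $t\le t_1$. On the steps of any scale $\Lambda'\ge1$, Lemma~\ref{lem:path} gives $\tn{h}\lesssim\Lambda'\sqrt k\,\delta$. Hence only $\lesssim k\delta^2$ indices are irregular. Let $t_-$ be the first step with $\lambda_t<8$. The same lemma gives $\tn{h}\lesssim\sqrt k\,\delta$ on $[t_-,t_1]$.

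By \eqref{eq:score}, a regular $i\in U$ lies in $T_{t_0}$ if $i\in B$ or $\rho_i>4$. A regular $i\in U\setminus B$ with $\rho_i<1/4$ is not selected through step $t_1$.

Now let $i$ be regular and hidden. Then $\cI_i(t)=[1/4,\ell_i(t)]$ with $\ell_i(t)\ge0.99$, and $\ell_i=4$ before $t_-$. While $i$ is unselected we have $\rho_i\le\ell_i$, with equality at the step that selects $i$. So \eqref{eq:avg} gives
\begin{equation}\label{eq:M}
\bar\omega_iM_i(t)=\rho_i1_{T_{t+1}}(i)-\int_{\max(\ell_i(t),\rho_i)}^4xq_i(x)\,dx .
\end{equation}
For $t\ge t_-$ put $a_i(t)=\ell_i(t)-|\ell_i(t)\omega_i+h_i(t)|$. The constraint of step $t$ is an equality at $\ell_i(t)$ whenever $\ell_i$ decreases at that step. Therefore
\begin{equation}\label{eq:ell}
\ell_i(t)=\min\{\ell_i(t-1),\lambda_t+a_i(t)\},\qquad a_i(t)=-\Re(\bar\omega_ih_i(t))+O(|h_i(t)|^2).
\end{equation}
The function $\ell-|\ell\omega+h|$ vanishes at $h=0$ and is $1$-Lipschitz in $h$, and its derivative in $\ell$ is $O(|h|)$. Since $\ell_i$ is monotone, $\V(a_i)=O(\V(h_i))$ on $[t_-,t_1]$. By \eqref{eq:ell}, the difference $D_i(t)=\ell_i(t)-\min(4,\ul_t)$ lies between $D_i(t-1)$ and $a_i(t)$.

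Set $\ell_i(t)=\ul_t$ for all other indices. Lemma~\ref{lem:var}(b) then yields
\begin{equation}\label{eq:D}
\tn{(\ell_i-\ul)_{i\in[k]}}\lesssim\sqrt k\,\delta\quad\text{on }[t_0,t_1].
\end{equation}

\emph{Step 2: replacing selection by a Lipschitz function.} For $i\in U\setminus B$ and $x\in[3/4,4]$, put
\[
Y_i(x)=w_i1\{\rho_i\le4\}-1\{i\text{ hidden}\}\,\omega_i\int_{\max(x,\rho_i)}^4uq_i(u)\,du .
\]
Put $Y_i=0$ on $B$ and $Y_i=w_i$ off $U$. Write $Y(\ell)$ for the vector $(Y_i(\ell_i))_i$. We have $\hat z=1_B\zeta+w-Kz^\flat$, so \eqref{eq:basic} and \eqref{eq:M} give, on $[t_0,t_1]$,
\begin{equation}\label{eq:dec}
e_\Pi(t)=Y(\ell(t))-M(t)+E(t)+Q(t)-1_{T_t^c}Kz^\flat-1_{T_t}(He(t))_\Pi .
\end{equation}
Here $E(t)$ has the single entry $w_i$ if step $t$ selects a regular hidden index $i$, and is zero otherwise. Thus $\|HE(t)\|_\infty\le4\mu$.

The remainder $Q$ is supported on the irregular indices and on at most $m-1$ selected outsiders. If $i\in B\setminus T_{t_0}$, then \eqref{eq:score} gives $|\zeta_i+w_i|\le2+|h_i(t_0)|$. It follows that $\V(Q_i)\lesssim1+|h_i(t_0)|$, and
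\begin{equation}\label{eq:Q}
\tn{Q}\lesssim\sqrt k\,\delta+\sqrt{m-1},\qquad \|1_{B\setminus T_{t_0}}\zeta\|_2\lesssim\sqrt k\,\delta .
\end{equation}

Given $(\Pi,\zeta,v)$, the $Y_i(x)$ with $i\in U\setminus B$ are independent. By Fubini's theorem their means are $\Phi(x,v_i)$, where
\[
\Phi(x,v)=\frac1{\pi\varsigma^2}\int_{u\in\bbC,\ |u|\le x}u\,e^{-|u-v|^2/\varsigma^2}\,du .
\]
The derivatives of $\Phi$ of order at most two are $\lesssim1$. Put $\tilde Y_i(x)=\Phi(x,v_i)$ on $U\setminus B$ and $\tilde Y_i=Y_i$ elsewhere. Let $\tilde Y^0(x)$ be the free vector obtained by using $(v^0,w^0)$ in place of $(v,w)$.

Apply Hoeffding's inequality and Lemma~\ref{lem:supp}(c) at the points of $p^{-1}\mathbb Z\cap[1,2]$, and use Lipschitz continuity between them. W.o.p.
\begin{equation}\label{eq:static}
\|H(Y-\tilde Y)(x)\|_\infty+\|H\tilde Y^0(x)\|_\infty\lesssim\delta\qquad(1\le x\le2).
\end{equation}

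\emph{Step 3: conclusion.} Define $W$ by
\[
e_\Pi(t)=\tilde Y^0(\ul_t)+(Y-\tilde Y)(\ul_t)-M(t)+E(t)+W(t).
\]
We claim that $\tn{W}\lesssim\sqrt k\,\delta+\sqrt{m-1}$. The last three terms of \eqref{eq:dec} obey this bound, by \eqref{eq:Q} and Lemma~\ref{lem:path}. So does $(\tilde Y-\tilde Y^0)(\ul_t)$, by \eqref{eq:expand}, the smoothness of $\Phi$ and the monotonicity of $\ul_t$. The remaining part is
\[
Y_i(\ell_i(t))-Y_i(\ul_t)=(\ell_i(t)-\ul_t)\int_0^1Y_i'\big((1-u)\ul_t+u\ell_i(t)\big)\,du .
\]
The argument of $Y_i'$ is monotone in $t$, and $Y_i'$ has supremum and total variation $\lesssim1$. So the integral has $\V\lesssim1$, and \eqref{eq:D} proves the claim.

By Lemmas~\ref{lem:supp}(b) and~\ref{lem:var}(a), $\sum_a|H_{j_a\Pi}W(s_a)|\lesssim\sqrt m\,\delta\tn{W}$. Together with \eqref{eq:static} and Lemma~\ref{lem:mart}, this proves \eqref{eq:first}.

If $m=1$, then $e(t)$ is supported on $\Pi$ and $\|He(t)-HW(t)\|_\infty\lesssim\delta$. Also $\tn{KW}\lesssim\sqrt k\,\delta^2$, so only $\lesssim k\delta^2$ entries of $KW$ ever exceed $\delta$.
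\end{proof}

\subsection{Bounding the Interference to Second Order}

\begin{prop}\label{prop:second}
Let $m=1$. W.o.p., if the last step $t$ has the present scale, then $\|He(t)\|_\infty\lesssim\delta+\sqrt k\,\delta^3$.
\end{prop}

\begin{proof}
Here $t=t_1$, $E(t)=0$, and all earlier steps select indices in $U$. Put $h_i^{\max}=\max_{t_-\le s\le t}|h_i(s)|$, so that $\sum_i(h_i^{\max})^2\lesssim k\delta^2$. Call $u\in\bbC^k$ \emph{negligible} if $\|Hu\|_\infty\lesssim\delta+\sqrt k\,\delta^3$. Since $\mu\le\delta/\sqrt k$, it suffices that
\begin{equation}\label{eq:l1}
\|u\|_1\lesssim k\delta^2+\sqrt k .
\end{equation}
We show that every term of \eqref{eq:dec} is negligible.

\emph{Step 1: the thresholds have short memory.} We claim that
\begin{equation}\label{eq:memory}
\sum_{i\text{ regular, hidden}}\big|\ell_i(t)-\ul_t+\Re(\bar\omega_ih_i(t))\big|\lesssim k\delta^2+\sqrt k .
\end{equation}
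For $0<\theta\le1$, the steps $s\le t$ with $\ul_s\le\ul_t+\theta$ form an interval $[s_0,t]$, and $\lambda_{s_0}\le\ul_t+\theta\le3$. Put $N_\theta=t-s_0$ and $\Omega_i(\theta)=\max_{s_0\le s\le t}|h_i(s)-h_i(t)|$. Lemma~\ref{lem:path} gives $\sum_i\Omega_i(\theta)^2\lesssim\delta^2N_\theta$. For regular hidden $i$, \eqref{eq:ell} gives
\[
0\le\ell_i(s_0)-\ell_i(t)\le\theta+2\Omega_i(\theta)+O\big((h_i^{\max})^2\big).
\]
Every regular index selected in this interval is hidden and has $\rho_i\ge0.99$. Subtract \eqref{eq:M} at $s_0$ from \eqref{eq:M} at $t$, and sum over the regular hidden indices. Lemma~\ref{lem:mart} and the count of irregular indices give
\[
N_\theta\lesssim\sqrt k+k\delta^2+k\theta+\delta\sqrt{kN_\theta}.
\]
Let $\theta_*$ be the largest power of two not exceeding $(\delta^2+k^{-1/2})/2$. For $\theta\ge\theta_*$ we obtain $N_\theta\lesssim k\theta$, and hence $\sum_i\Omega_i(\theta)^2\lesssim k\delta^2\theta$.

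By \eqref{eq:ell}, $\ell_i(t)=\min_{t_-\le s\le t}(\lambda_s+a_i(s))$. Apart from an error $O((h_i^{\max})^2)$, the $i$th term of \eqref{eq:memory} is therefore at most
\[
\max_{t_-\le s\le t}\big[\,|h_i(s)-h_i(t)|-(\lambda_s-\ul_t)\big]\le\Omega_i(\theta_*)+\sum_{\theta=2\theta_*,4\theta_*,\dots,1}\frac{\Omega_i(\theta)^2}{\theta}.
\]
To see this, note that a step with $\theta/2<\ul_s-\ul_t\le\theta$ contributes at most $\Omega_i(\theta)-\theta/2\le\Omega_i(\theta)^2/\theta$. A step with $\ul_s-\ul_t>1$ contributes a negative amount, by regularity. Summing over $i$ gives $\lesssim k\delta\sqrt{\theta_*}+k\delta^2\lesssim k\delta^2+\sqrt k$, which proves \eqref{eq:memory}.

\emph{Step 2: bilinear terms.} Choose $\lambda\in p^{-1}\mathbb Z\cap[1,2]$ with $|\lambda-\ul_t|\le1/p\le\delta^2$. The probabilistic estimates below are imposed for every such grid point.

Apply \eqref{eq:expand}, Lemma~\ref{lem:supp}(c), and Proposition~\ref{prop:first} at the scales $1$, $2$ and $4$. They give an absolute constant $c_1$ and a set $\cE$ of size $\lesssim k\delta^2$, containing all irregular indices, such that
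\[
h_i^{\max}+|w_i-w_i^0|+\delta^2\le L^{c_1}\delta\qquad(i\notin\cE).
\]
In particular $|\ell_i(t)-\lambda|\le L^{c_1}\delta$ off $\cE$. Let $A$ be the set of $i\in U\setminus B$ for which $|w_i^0|$ is within $3L^{c_1}\delta$ of $1/4$ or of $\lambda$. This set is independent of $\Pi$. Since $w_i^0=v_i^0+\xi_i$, where the $\xi_i$ are independent with densities $\lesssim1$, w.o.p.\ $|A|\lesssim k\delta+1$.

Call a vector \emph{tame} if it equals $u^0+u^1+u^2$, where $u^0$ is free, $u^1$ is supported on $A$ with entries $\lesssim1$, and $\|u^2\|_2\lesssim\sqrt k\,\delta$. We claim that if $\chi$ and $\phi$ are tame, then $\chi\odot K\phi$ and $\chi\odot\overline{K\phi}$ are negligible.

The term $\chi^0\odot K\phi^0$ is covered by Lemma~\ref{lem:supp}(d), and $1_{A^c}\chi^0\odot K\phi^1$ is covered by Lemma~\ref{lem:supp}(e). The term $\chi^1\odot K\phi^0$ has $\ell_1$ norm $\lesssim|A|\delta$ by Lemma~\ref{lem:supp}(c). The term $1_A(\chi^0+\chi^1)\odot K\phi^1$ has the same bound by the Cauchy--Schwarz inequality. That inequality also shows that every term containing $\chi^2$ or $\phi^2$ has $\ell_1$ norm $\lesssim k\delta^2$. The conjugate case is identical, and the claim follows.

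The vector $z^\flat$ is tame by \eqref{eq:expand}. An index outside $A\cup\cE$ lies in $T_t$ exactly when it is in $B$, or when it is in $U$ and $|w_i^0|>\lambda$. So $1_{T_t}$ and $1_{T_t^c}$ are tame. Then $e(t)$ is tame, by \eqref{eq:basic} and \eqref{eq:Q}. Finally, for $i\in U\setminus B$ put
\[
\chi_i^\pm=Y_i'(\lambda)\,\omega_i^{\pm1}=\lambda q_i(\lambda)\,\omega_i^{1\pm1}\,1\{1/4\le\rho_i<\lambda\},
\]
and put $\chi_i^\pm=0$ elsewhere. This function of $(v_i,w_i)$ has Lipschitz constant $\lesssim1$ away from the circles $|w_i|=1/4$ and $|w_i|=\lambda$. Outside $A\cup\cE$ it is therefore within $\lesssim\delta$ of its value at $(v_i^0,w_i^0)$. So $\chi^\pm$ are tame.

\emph{Step 3: conclusion.} In \eqref{eq:dec}, the last two terms are negligible by Step 2, and $M(t)$ is negligible by Lemma~\ref{lem:mart}. The vector $Q(t)$ satisfies \eqref{eq:l1}, by \eqref{eq:Q} and the size of its support. It remains to treat
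\[
Y(\ell(t))=\tilde Y^0(\lambda)+(Y-\tilde Y)(\lambda)+(\tilde Y-\tilde Y^0)(\lambda)+\big[Y(\ell(t))-Y(\lambda)\big].
\]
The first two terms are negligible by \eqref{eq:static}. By \eqref{eq:expand} and Taylor's formula for $\Phi$, the third is a sum of $O(1)$ bilinear terms as in Step 2 and a vector satisfying \eqref{eq:l1}.

For the fourth, linearize $Y_i$ at $\lambda$. The only kink of $Y_i$ is at $\rho_i$. So the error is $\lesssim\delta^2$ outside $A\cup\cE$, $\lesssim\delta$ on $A\setminus\cE$, and $\lesssim1$ on $\cE$. Using \eqref{eq:memory} and $\sum_{i\in\cE}|h_i(t)|\lesssim k\delta^2$, we get
\[
Y(\ell(t))-Y(\lambda)=-\tfrac12\big(\chi^-\odot h(t)+\chi^+\odot\overline{h(t)}\big)+u,
\]
where $u$ satisfies \eqref{eq:l1}. Since $h(t)=K(e(t)-z^\flat)$, Step 2 shows that this is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Take $m=1$ and $\epsilon=1/L$. The hypothesis gives $\delta^2\le L^{-C}$ and $\sqrt k\,\delta^3=k^2/d^{3/2}\le L^{-2C}$. The entries of $g$ have variance at most $\sigma^2$, and those of $\hat z-z$ have variance at most $(1+\epsilon)\sigma^2$. So outside probability $2\alpha$,
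\[
\|g\|_\infty\le\lambda_*/(1+\epsilon),\qquad \|\hat z-z\|_\infty\le(1+\epsilon)\sigma\sqrt{\log(k/\alpha)} .
\]
Let $t$ be the last step. For large $C$, Proposition~\ref{prop:second} gives $\|He(t)\|_\infty\le\epsilon\lambda_t/3$.

Suppose that step $t$ selects an outsider $j$. One of $\hat z_j$ and $g_j$ is zero, so \eqref{eq:basic} and \eqref{eq:out} give
\[
\lambda_t=|f_j(t)|\le\lambda_t/(1+\epsilon)+\epsilon\lambda_t/3<\lambda_t,
\]
which is impossible. Hence the algorithm stops at step $t$, with $T_t\subset\Pi$ and $\lambda_t=\lambda_*$. By \eqref{eq:basic}, every unselected $i$ has $|\hat z_i|\le(1+\epsilon)\lambda_*$, and therefore violates \eqref{eq:amp}. If there is no such $i$, then $T_t=\Pi$, and Algorithm 1 makes the same $k$ selections. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The matrix $X$ is block diagonal with two blocks. The first block is the square root of a Gram matrix indexed by $\{0\}\cup N_+\cup N_-$, where $|N_\pm|=N/2$. With $a=1/(4N)$, this Gram matrix has unit diagonal and
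\[
H_{il}=\pm a\quad(i\ne l\in N_\pm),\qquad H_{0i}=\pm\frac1{4\sqrt N}\quad(i\in N_\pm),
\]
with zeros between $N_+$ and $N_-$. Its off-diagonal part has norm at most $3/8$ and row sums of modulus at most $1$.

The second block is $[I\ F]$, where $F=(\frac12\mathbf 1\mathbf 1^T-I_4)^{\otimes r}$. The matrix $F$ is symmetric and orthogonal, with entries $\pm N^{-1/2}$ and row sums $1$. The stated values of $n,p,\mu,\nu$ and $\|X\|_2$ follow.

Let $\sigma=1$, $S_\pm=\Pi\cap N_\pm$, $k_0=kN/(2p)$ and $\theta=ak_0b$. By hypothesis $\theta\to0$ and $k_0\theta/\sqrt N\to\infty$. Write $\hat z=b\mathbf 1+G^{-1/2}\gamma$ with $\gamma\sim\CN(0,I)$, and put $\zeta_i=b+\gamma_i$. All statements below hold with probability tending to one.

The matrix $G$ is invertible by the moment bound in the proof of Lemma~\ref{lem:supp}(a). We have $0\notin\Pi$, $|S_\pm|=k_0+O(\sqrt{k\log p})$ and $|\gamma_i|\le b/\sqrt8$. In particular $\Re\zeta_i\ge0.9|\zeta_i|\ge b/2$. The rows of $G^{-1/2}-I$ indexed by $S_\pm$ have norm $O(a\sqrt k)$, so $\hat z_i=\zeta_i+o(\theta)$ on $S_\pm$.

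Run OMP on the columns $\Pi$ only, and let $t$ be the first step at which their largest correlation is at most $b$. On $S_\pm$ we have $(He)_i=\pm a\sum_{l\in S_\pm\setminus\{i\}}e_l$. So \eqref{eq:basic} gives $|e_i|\le2b$ and $(He)_i=O(\theta)$ there. Consequently $e_i=O(\theta)$ for selected $i\in S_\pm$, and $f_i=\zeta_i+O(\theta)$ for unselected $i\in S_\pm$.

Consider any step $s\le t$ whose largest correlation is at most $b+O(\theta)$. The unselected part of $S_\pm$ then differs from $\{i\in S_\pm:|\zeta_i|\le b\}$ only at indices with $|\zeta_i|=b+O(\theta)$. There are $o(k_0)$ such indices. Since $b\to\infty$, it follows that $\sum_{l\in S_\pm}e_l(s)=(\frac12+o(1))k_0b$. Every unselected $i\in S_\pm$ therefore satisfies
\[
f_i(s)=\zeta_i\pm\theta/2+o(\theta),\qquad\text{and hence}\qquad \pm\big(|f_i(s)|-|\zeta_i|\big)>\theta/3 .
\]

Two things follow at step $t$. Every unselected $i\in S_+$ has $|\zeta_i|\le b-\theta/3$. Every $i\in S_-$ with $|\zeta_i|\le b$ is still unselected, because its correlation at an earlier selection would have been below $b$. In particular $t<k$.

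We have $\Pr(b-\theta/3<|\zeta_i|\le b)\ge c\theta$ for a constant $c>0$. Hoeffding's inequality thus gives
\[
\Re\Big(\sum_{S_-}e_l(t)-\sum_{S_+}e_l(t)\Big)\ge\frac c2k_0\theta b-O\big(b\sqrt{k\log p}\big)-O(k_0\theta)\ge\frac c4k_0\theta b .
\]
Since $|g_0|\le b$, we obtain $|f_0(t)|\ge ck_0\theta b/(16\sqrt N)-b>b$. So OMP on all columns selects a wrong one at step $t$, unless it has done so earlier. \qed

\subsection{Proof of Theorem~\ref{thm:recon}}

Take $m=\lceil L^{C_1}k\delta^4\rceil$, where $C_1$ is a large constant and $C$ is much larger. Then $m\le k$ and $m\mu\le L^{C_1}k^3d^{-5/2}+\mu\le L^{C_1-3C}+\delta$, so \eqref{eq:small} holds. Outside probability $2p^{-3}$, both $\|g\|_\infty$ and $\|X^*\eta\|_\infty$ are at most $\lambda_*/2$.

Suppose that $m$ outsider steps occur. Some scale contains at least $m/L$ of them, and we normalize it to $1$. By \eqref{eq:basic} and \eqref{eq:out}, if such a step $s$ selects $j$, then $|(He(s))_j|\ge1/2$.

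Let $\Sigma$ be the largest value of the left side of \eqref{eq:first}. At every step of this scale, \eqref{eq:basic} gives $\|e_J\|_1\le m\mu\|e_J\|_1+\Sigma+m$. Hence $|H_{jJ}e_J|\le2\mu(\Sigma+m)$. Summing over the outsider steps of the scale and using Proposition~\ref{prop:first}, we find
\[
\frac m{2L}\le\Sigma+2m\mu(\Sigma+m)\lesssim(\delta+m\mu)m+\sqrt{mk}\,\delta^2\le\big(\delta+m\mu+L^{-C_1/2}\big)m .
\]
This is false when $C_1$ and $C$ are large. So the algorithm stops with $|J|\le m-1\le L^Ck^3/d^2$.

The error $u=\beta-\hat\beta$ is supported on $S$, where $|S|\le2k$ and $\|H_{SS}\|_2\le1/10$. At the stopping step,
\[
\|u+Hu\|_\infty\le\lambda_*+\|X^*\eta\|_\infty\le6\sigma\sqrt{\log p}.
\]
Thus $\|u\|_2\le\frac{10}9\sqrt{2k}\cdot6\sigma\sqrt{\log p}\le10\sigma\sqrt{k\log p}$. Finally, $\|Hu\|_\infty\le\mu\sqrt{2k}\,\|u\|_2$, so $\|u\|_\infty\le(6+15k\mu)\sigma\sqrt{\log p}$. Under the stated amplitude condition this is less than $\frac12\min_i|z_i|$, which proves the last claim. \qed

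\section{Conclusion}\label{sec:concl}

A random support alone does not protect OMP, because the order of its selections can be correlated with a wrong column. Noise or fading limits this effect. Up to logarithmic factors, recovery in exactly $k$ iterations then holds for $k\le d^{3/4}$ and can fail beyond that, while reconstruction with $o(k)$ extra iterations holds for $k\le d^{5/6}$. We have not optimized the power of $L$, and we do not know whether the exponent $5/6$ is the best possible.

\begin{thebibliography}{99}
\bibitem{Tropp04} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{BEE} Z. Ben-Haim, Y. C. Eldar, and M. Elad, ``Coherence-based performance guarantees for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{CaiWang} T. T. Cai and L. Wang, ``Orthogonal matching pursuit for sparse signal recovery with noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
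\bibitem{AKN} C. Amiraz, R. Krauthgamer, and B. Nadler, ``Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise,'' \emph{Inf. Inference}, vol. 10, 2021.
\bibitem{TG} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{Zhang} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{LT} E. Livshitz and V. Temlyakov, ``Sparse approximation and recovery by greedy algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Schnass} K. Schnass, ``Average performance of orthogonal matching pursuit (OMP) for sparse approximation,'' arXiv:1809.06684.
\bibitem{RS} S. Ruetz and K. Schnass, ``Submatrices with non-uniformly selected random supports and insights into sparse approximation,'' arXiv:2012.02082.
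\bibitem{CC} Y. Chi and R. Calderbank, ``Coherence-based performance guarantees of orthogonal matching pursuit,'' arXiv:1209.6267.
\bibitem{BCJ} W. U. Bajwa, R. Calderbank, and S. Jafarpour, ``Why Gabor frames? Two fundamental measures of coherence and their role in model selection,'' \emph{J. Commun. Netw.}, vol. 12, 2010.
\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{Tropp08} J. A. Tropp, ``Norms of random submatrices and sparse approximation,'' \emph{C. R. Math.}, vol. 346, 2008.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
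\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{GN} D. Gross and V. Nesme, ``Note on sampling without replacing from a finite collection of matrices,'' arXiv:1001.2738.
\bibitem{LL} A. Lewko and M. Lewko, ``Estimates for the square variation of partial sums of Fourier series and their rearrangements,'' \emph{J. Funct. Anal.}, vol. 262, 2012.
\bibitem{FS} A. Falkowski and L. S{\l}omi\'nski, ``Stochastic differential equations with constraints driven by processes with bounded $p$-variation,'' \emph{Probab. Math. Statist.}, vol. 35, 2015.
\bibitem{TTLT} R. J. Tibshirani, J. Taylor, R. Lockhart, and R. Tibshirani, ``Exact post-selection inference for sequential regression procedures,'' \emph{J. Amer. Statist. Assoc.}, vol. 111, 2016.
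\bibitem{EJ} B. Efron and I. M. Johnstone, ``Fisher's information in terms of the hazard rate,'' \emph{Ann. Statist.}, vol. 18, 1990.
\end{thebibliography}

\end{document}
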